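# Dual Bounds for All-Quadratic Programs with Convex Constraints: A Short Proof of Local Exactness under a Convexification Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nowak (2000) showed that certain redundant constraints close the Lagrangian duality gap on small polytopes containing a local minimizer of an all-quadratic program with convex constraints. His theorem takes as given parameters that make an augmented Hessian positive semidefinite. We deduce it from one identity, by observing that the augmented Lagrangian is an ordinary Lagrangian of the extended program. The proof uses only weak duality, applies to every Karush–Kuhn–Tucker point having such parameters, and doubles the admissible width of the polytope. The original statement adds in parentheses that the parameters exist whenever the Hessian of the objective is positive semidefinite on a tangent space. We show that this addition is false and give a short proof of the known exact criterion. Under the semidefinite condition alone, we prove local exactness for a program with further product constraints.

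**AMS subject classification:** 90C20, 90C26, 90C46

**Key words:** Nonconvex quadratic programming, Augmented Lagrangian, Redundant constraints, Duality gap, Optimality cuts

## 1. Introduction

The subject of this paper is the program

$$
\text{(Q)}\qquad
\begin{array}{rll}
\text{minimize} & q_0(x) & \\
\text{subject to} & q_i(x)\le 0, & i\in I_{in},\\
& q_i(x)=0, & i\in I_{eq},
\end{array}
$$

in which each $q_i$ is a polynomial of degree at most two on $\mathbb R^n$. The functions in the inequalities are convex and those in the equations are affine. The Hessian $A_0$ of the objective may be indefinite.

Redundant constraints can raise the Lagrangian dual bound of such a program, an idea due to Shor [12]. The main theorem of Nowak [9, Theorem 1] names constraints that make the bound exact near a local minimizer, given parameters that convexify the objective along the gradients of the active constraints. It is the source of the optimality cuts in his branch-and-bound method. His proof differentiates the extended Lagrangian, obtains stationarity by splitting each inequality multiplier between two constraints, and then applies a saddle point criterion [9, Lemma 6]. We know of no other proof of the theorem in this generality.

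We choose different multipliers, for which these steps are unnecessary. If $u\le0$ is a linearized constraint with multiplier $\lambda$, the redundant constraint is $u(u+\delta)\le0$, and for $\delta>0$

$$
\frac{\lambda}{\delta}\,u(u+\delta)=\lambda u+\frac{\lambda}{\delta}\,u^2 .
$$

The right side is a term of an augmented Lagrangian. Shrinking the width $\delta$ therefore raises the penalty parameter, and the gap closes as soon as the augmented Lagrangian is convex.

The augmented Lagrangian is classical; see Hestenes [6]. Quotients of a multiplier by an interval length occur in the global optimality conditions of Beck and Teboulle [2] for binary constraints and of Jeyakumar, Rubinov and Wu [8] for boxes. These are the closest precedents for our multipliers. For linear constraints and a positive definite reduced Hessian, Qu, Sun and Xu [10] construct related cuts by semidefinite programming.

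One clause of [9, Theorem 1] cannot be proved. The theorem says in parentheses that the convexifying parameters always exist under its second order assumption, and refers to [9, Lemma 8]. That clause and that lemma are false. We prove the conclusion of the theorem for all parameters and all partition sets that it admits, and we settle the existence question separately.

Section 2 sets up the dual bound. Section 3 contains the existence criterion, the main theorem and the resulting cut. Section 4 gives the counterexample and a substitute theorem for the case in which no parameters exist. Section 5 concludes.

## 2. Lagrangian Relaxation

### 2.1. NOTATION

Let $\Omega$ be the feasible set of (Q). Throughout, $x^*\in\Omega$ is a Karush–Kuhn–Tucker (KKT) point with multipliers $\lambda_i$. Put

$$
\mathcal B:=\{i\in I_{in}:\lambda_i>0\},\qquad J:=\mathcal B\cup I_{eq},\qquad w_i:=\nabla q_i(x^*).
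$$

Thus

$$
q_i(x^*)=0\quad(i\in J),\qquad \nabla q_0(x^*)+\sum_{i\in J}\lambda_iw_i=0. \tag{1}
$$

We abbreviate $d:=x-x^*$ and $u_i:=w_i^Td$, and regard both as functions of $x$. For $i\in I_{eq}$ we have $u_i=q_i$. For $i\in\mathcal B$ convexity gives $u_i\le q_i$. For $\rho\in\mathbb R^J$ let

$$
A(\rho):=A_0+\sum_{i\in J}\rho_iw_iw_i^T .
$$

We write $M\succeq0$ if $M$ is positive semidefinite, and set

$$
T:=\{y\in\mathbb R^n:w_i^Ty=0\text{ for all }i\in J\}.
$$

### 2.2. THE EXTENDED SUBPROBLEM

As in [9, Theorem 1], the partition set $S$ is a polytope containing $x^*$. Define

$$
q^*(S):=\min_{x\in\Omega\cap S}q_0(x),\qquad \delta_i:=-\min_{x\in S}u_i\ \ge 0\quad(i\in\mathcal B).
$$

Every point of $\Omega\cap S$ satisfies

$$
u_i(u_i+\delta_i)\le0,\qquad u_i\le0\qquad(i\in\mathcal B), \tag{2}
$$

$$
u_i^2=0,\qquad u_i=0\qquad(i\in I_{eq}). \tag{3}
$$

These are the constraints (10)–(13) of [9]. The extended program (QE(S)) minimizes $q_0$ subject to (2), (3), the inequalities defining $\Omega$ and $S$, and any finite list of further quadratic constraints valid on $\Omega\cap S$.

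Its Lagrangian $L_e(x,\alpha)$ is $q_0(x)$ plus the linear combination of the constraint functions with coefficients $\alpha$. We call $\alpha$ *admissible* if the coefficients of the inequalities are nonnegative. The dual bound is

$$
\Psi_e^*(S):=\sup_{\alpha\text{ admissible}}\ \inf_{x\in\mathbb R^n}L_e(x,\alpha).
$$

For admissible $\alpha$ we have $L_e(\cdot,\alpha)\le q_0$ on $\Omega\cap S$, and this set contains $x^*$. Hence

$$
\Psi_e^*(S)\le q^*(S)\le q_0(x^*). \tag{4}
$$

## 3. Zero Duality Gap and Optimality Cuts

### 3.1. ASSUMPTIONS

We collect the parameters called $\hat\tau$ and $\hat\sigma$ in [9] in a single vector.

**ASSUMPTION 1.** *The vector $\tau\in\mathbb R^J$ satisfies $A(\tau)\succeq0$ and $\tau_i\ge0$ for $i\in\mathcal B$.*

The following lemma says when such a vector exists. It is not used in the proof of the main theorem. The criterion is due to Anstreicher and Wright [1], and the definite case goes back to Finsler [5] and Debreu [3]. We adapt the usual compactness argument for that case.

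**LEMMA 1.** *A vector $\tau$ satisfying Assumption 1 exists if and only if*

$$
y\in T,\quad y^TA_0y\le0\quad\Longrightarrow\quad A_0y=0. \tag{5}
$$

*In particular, it exists if $A_0$ is positive definite on $T$.*

*Proof.* For $y\in T$ we have $A(\rho)y=A_0y$ for every $\rho$. Necessity follows, since $M\succeq0$ and $y^TMy\le0$ imply $My=0$.

Conversely, assume (5), and suppose that for every $k\in\mathbb N$ the matrix $M_k:=A(k,\dots,k)$ has a unit eigenvector $y_k$ with a negative eigenvalue. Then

$$
0\le k\sum_{i\in J}(w_i^Ty_k)^2<-y_k^TA_0y_k\le\|A_0\|_2 .
$$

So a cluster point $y$ of $(y_k)$ is a unit vector in $T$ with $y^TA_0y\le0$. By (5), $M_ky=A_0y=0$. Eigenvectors of a symmetric matrix for different eigenvalues are orthogonal, so $y^Ty_k=0$ for all $k$. This gives $y^Ty=0$, a contradiction. □

### 3.2. THE MAIN THEOREM

**THEOREM 1.** *Let $x^*$ be a KKT point of (Q), let $\tau$ satisfy Assumption 1, and let $S\ni x^*$ be a polytope with*

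$$
\tau_i\delta_i\le2\lambda_i\qquad(i\in\mathcal B). \tag{6}
$$

*Then $\Psi_e^*(S)=q^*(S)=q_0(x^*)$, and the dual bound is attained.*

*Proof.* Expanding $q_0$ at $x^*$ and using (1), we obtain for all $x$ and $\rho$

$$
q_0(x)+\sum_{i\in J}\Big(\lambda_iu_i+\frac{\rho_i}{2}u_i^2\Big)=q_0(x^*)+\frac12\,d^TA(\rho)\,d. \tag{7}
$$

If $i\in\mathcal B$ and $\delta_i>0$, take $\rho_i:=2\lambda_i/\delta_i$. The $i$th summand is then $\lambda_i/\delta_i$ times the constraint function $u_i(u_i+\delta_i)$. For every other $i\in J$, both $u_i$ and $u_i^2$ are constraint functions, and we take $\rho_i:=\tau_i$.

The left side of (7) is now $L_e(x,\alpha)$ with $\alpha$ admissible. By (6) we have $\rho\ge\tau$, so $A(\rho)\succeq0$ and the right side is at least $q_0(x^*)$ for all $x$. Hence equality holds throughout (4). □

Theorem 1 contains the conclusion of [9, Theorem 1]. The hypothesis on $S$ there is

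$$
S\subset S_\tau:=\{x:\ -\lambda_i/\tau_i\le u_i\le0\ \text{ for all }i\in\mathcal B\text{ with }\tau_i>0\}.
$$

It gives $\tau_i\delta_i\le\lambda_i$ for all $i\in\mathcal B$, which implies (6).

**REMARK 1.** In [9] the two constraints (2) receive the multipliers $\tau_i$ and $\lambda_i-\tau_i\delta_i$. When $\delta_i>0$ we use only the first constraint. Its multiplier $\lambda_i/\delta_i$ is automatically positive and does not depend on $\tau$. Thus, if there are no equations and all $\delta_i$ are positive, an optimal dual solution can be read off from $\lambda$ and $S$ without knowing $\tau$. The proof uses neither the local minimality of $x^*$ nor the condition $u_i\le0$ on $S$.

### 3.3. OPTIMALITY CUTS

The same identity yields the cut of [9, Proposition 2], with right-hand side $2$ in place of $1$.

**COROLLARY 1.** *Let $x^*$ be a KKT point of (Q), let $\tau$ satisfy Assumption 1, and put*

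$$
H:=\Big\{x:\ \sum_{i\in\mathcal B}-\frac{\tau_i}{\lambda_i}\,u_i\le2\Big\}.
$$

*Then $x^*\in\operatorname{int}H$, and $x^*$ minimizes $q_0$ over $\Omega\cap H$.*

*Proof.* The sum vanishes at $x^*$, so $x^*\in\operatorname{int}H$. On $\Omega\cap H$ its terms are nonnegative, so each is at most $2$. Therefore $u_i(\lambda_i+\tau_iu_i/2)\le0$ for $i\in\mathcal B$, while $u_i=0$ for $i\in I_{eq}$. Now (7) with $\rho=\tau$ gives $q_0(x)\ge q_0(x^*)$. □

**EXAMPLE 1.** Minimize $x-x^2/2$ subject to $-x\le0$, and take $x^*=0$, $\lambda=\tau=1$ and $S=[0,\delta]$. The objective is below $q_0(x^*)$ at every $x>2$. So the constant $2$ cannot be increased in Theorem 1 or in Corollary 1.

## 4. Dual Bounds in the Semidefinite Case

This section concerns only the parenthetical existence claim in [9, Theorem 1]. The second order condition imposed there is the following.

**ASSUMPTION 2.** *$y^TA_0y\ge0$ for all $y\in T$.*

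### 4.1. A COUNTEREXAMPLE

**EXAMPLE 2.** Minimize $q_0(x)=x_1(1+x_2)$ over $[0,1]\times[-\frac12,\frac12]$, described by four linear inequalities. The point $x^*=0$ is a global minimizer. The only active constraint is $-x_1\le0$, with multiplier $1$. Assumption 2 holds because $y^TA_0y=2y_1y_2$ vanishes on $T=\{y:y_1=0\}$. However,

$$
A(\tau)=\begin{pmatrix}\tau&1\\1&0\end{pmatrix}
$$

has determinant $-1$ for every $\tau$. This refutes [9, Lemma 8] and the existence claim.

The duality gap also stays open on arbitrarily small sets. Let $S=[0,\varepsilon]\times[-\varepsilon,\varepsilon]$ with $0<\varepsilon\le\frac12$. The quadratic constraint in (2) is $x_1(x_1-\varepsilon)\le0$. Let all other constraints of (QE(S)) be affine, except possibly for the box constraint $x_2^2-\varepsilon^2\le0$. Put

$$
m:=\frac{\varepsilon^3}{4+\varepsilon^2},\qquad p_\pm:=\Big(m\pm\frac{2m}{\varepsilon},\ \mp\varepsilon\Big).
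$$

The midpoint $(m,0)$ of $p_+$ and $p_-$ lies in $S\subset\Omega$, so the affine constraints hold on average over these two points. Both quadratic constraint functions have average $0$, and $q_0$ has average $-m$. Hence every admissible Lagrangian is at most $-m$ at one of the two points, and

$$
\Psi_e^*(S)\le-m<0=q^*(S).
$$

### 4.2. A DUAL BOUND WITH PRODUCT CONSTRAINTS

Assumption 2 does suffice if we add products of linear constraints, of the kind used by Sherali and Tuncbilek [11]. Write $S=\{x:s_k(x)\ge0,\ 1\le k\le r\}$ with affine $s_k$. The following constraints are valid on $\Omega\cap S$:

$$
s_ku_i\le0\quad(i\in\mathcal B,\ 1\le k\le r),\qquad x_ju_i=0\quad(i\in I_{eq},\ 1\le j\le n). \tag{8}
$$

For equations, convexification by such products was studied by Faye and Roupin [4]. The projector identity used below appears in Hu and Xu [7, Lemma 3.1], who credit it to Hou, Tang and Toh. We apply it to the inequalities in $\mathcal B$ as well.

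**THEOREM 2.** *Let $x^*$ be a KKT point of (Q) satisfying Assumption 2. There is a neighbourhood $N$ of $x^*$ such that $\Psi_e^*(S)=q^*(S)=q_0(x^*)$ for every polytope $S$ with $x^*\in S\subset N$, provided that (QE(S)) includes (8).*

*Proof.* Let $P$ be the orthogonal projector onto $T$. The rows of $\mathrm{Id}-P$ lie in $\operatorname{span}\{w_i:i\in J\}$, so $d-Pd=\sum_{i\in J}u_iz_i$ for some fixed vectors $z_i$. Define affine functions

$$
\ell_i(x):=\lambda_i-\tfrac12z_i^TA_0(d+Pd).
$$

Since $(d-Pd)^TA_0(d+Pd)=d^TA_0d-(Pd)^TA_0Pd$, identity (7) with $\rho=0$ gives

$$
q_0(x)+\sum_{i\in J}\ell_iu_i=q_0(x^*)+\tfrac12(Pd)^TA_0Pd\ \ge\ q_0(x^*). \tag{9}
$$

The set $N:=\{x:\ell_i(x)\ge0\text{ for all }i\in\mathcal B\}$ is a neighbourhood of $x^*$, because $\ell_i(x^*)=\lambda_i>0$ for $i\in\mathcal B$. Let $x^*\in S\subset N$.

By the affine Farkas lemma, an affine function that is nonnegative on the nonempty polyhedron $S$ is a nonnegative combination of $1,s_1,\dots,s_r$. So for $i\in\mathcal B$, the product $\ell_iu_i$ is a nonnegative combination of $u_i$ and the $s_ku_i$. For $i\in I_{eq}$ it is a linear combination of $u_i$ and the $x_ju_i$. The left side of (9) is therefore $L_e(x,\alpha)$ with $\alpha$ admissible, and equality holds throughout (4). □

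## 5. Conclusion

Given convexifying parameters, Nowak's theorem and his optimality cut both follow from the identity (7), each with a constant that is twice as large and best possible. The parameters exist exactly under condition (5). Semidefiniteness on the tangent space alone does not guarantee that the original constraints close the gap, but it does give local exactness once the products (8) are added.
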